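# Functional Registration Towards Low Rank: Spectral Decay and Over-Registration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Registration procedures are often judged, and sometimes defined, by how few principal components the registered curves require. We determine how far time warping can push this criterion when the latent process $X=\xi\phi+\delta\epsilon$ is nearly of rank one. The template $\phi$ is smooth and non-zero at the origin, has only non-degenerate interior critical points, and has $m$ extreme values, endpoints included. The random terms are bounded and move these values in a non-degenerate way. We consider registrations whose slopes are bounded below and which keep the curves bounded in $C^s$, $s\ge3$. Among these, as $\delta\to0$, the least variance left beyond the first $K<m$ components has exact order
$$\delta^{\left(2+\frac1s\right)\left(1+\frac{\lfloor (K-1)/2\rfloor}{s(m-K)}\right)}.$$
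We also find the sharp trade-off between this residual variance and the alignment of the peaks. For $3\le K<m$, every such registration attaining the optimal order has peak misalignment and second eigenvalue bounded away from zero. For the latent process, both tend to zero.

## 1. Background and Contributions

### Background

Suppose that a random curve $X$ on $[0,1]$ is observed as $\widetilde X=X\circ T^{-1}$, where $T$ is a random increasing homeomorphism. Chakraborty and Panaretos (2021) study the recovery of $X$ and $T$ under what they call the standard model,
$$X=\xi\phi+\delta\epsilon .\tag{1}$$
They prove identifiability at $\delta=0$ and construct special rank two processes that can be warped to rank one. Their estimator aligns the local variation distributions $F_f(t)=\int_0^t|f'|\big/\int_0^1|f'|$. It has no tuning parameter for the amount of alignment, and its bias is controlled by the spectral gap of $X$. In their data analysis, a nearly rank one covariance after registration serves as evidence for the model.

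The spectrum thus enters twice: that of the latent curves governs the error, and that of the registered curves is what the analyst sees. This suggests a question. *Under model (1), how small can registration make the tail of the spectrum, and what does it do to the curves in order to get there?*

A small tail is the aim of a whole family of methods. These include the minimum eigenvalue criterion of Ramsay and Silverman (2005), and registration to principal components or factors (Kneip and Ramsay, 2008; Earls and Hooker, 2015; Wagner and Kneip, 2019; Bauer et al., 2021). The same principle is used in model order reduction (Taddei, 2020).

The closest earlier results are those of Kneip and Ramsay (2008) and Wagner and Kneip (2019). They show that curves with boundedly many extrema can be registered exactly into a finite-dimensional space, and discuss the non-uniqueness of such registrations. It is also well known that an $L_2$ criterion can hide an amplitude discrepancy by squeezing it into a short time interval. This is called *pinching* (Marron et al., 2015; see Wu, 2026, for a recent treatment of pairwise alignment). We know of no sharp rate when the dimension is too small for exact registration.

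### Our Contributions

All results concern model (1) with small $\delta$, under the assumptions of Section 2.

1. We find the exact order of the least residual variance beyond $K$ components, over regular registrations with a prescribed amount of peak misalignment (Theorem 1 and Corollary 1). For $K\le2$, pinching accounts for the whole order. From $K=3$ onwards, a second mechanism gains a further power of $\delta$.

2. We show that minimising the residual variance over regular registrations over-registers the data, whenever $K$ is at least three and smaller than the number of extreme values. The resulting error does not vanish with $\delta$ (Theorem 2).

3. We show that a generic sample of fixed size can be registered *exactly* into three dimensions once $\delta$ is small, however many peaks the curves have (Proposition 1).

The second mechanism stores amplitude information in the positions of the peaks. Near a maximum, the template is $-x^2$ up to a constant in a suitable coordinate, and the translates $-(x-u)^2$ span only three dimensions. If we add a fixed ripple $\delta G(x)$, the peak placed at $u$ has height about $\delta G(u)$. Each peak can carry its own ripple, so a single displacement $u$ selects the heights of many peaks at once. The construction uses the classical device of packing several numbers into the digits of one (Shannon, 1949).

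The converse rests on a different observation. The height of a maximum is a convex function of the principal component scores. The useful configurations of peak positions can therefore be charged to the vertices of a polytope, and the integer $\lfloor(K-1)/2\rfloor$ is the exponent in McMullen's (1970) upper bound theorem.

## 2. Regular Registrations and a First Example

Write $\|\cdot\|$ for the $L_2[0,1]$ norm, $\|f\|_{C^k}=\max_{l\le k}\|f^{(l)}\|_\infty$, and $|\cdot|$ for the maximum norm of a vector. Fix an integer $s\ge3$. Our assumption on the template is the following.

**(A1)** $\phi\in C^{s+2}[0,1]$, the numbers $\phi(0),\phi'(0),\phi'(1)$ are non-zero, and $\phi''\neq0$ wherever $\phi'=0$.

Let $\tau_1<\dots<\tau_p$ be the critical points of $\phi$, and put $\tau_0=0$, $\tau_{p+1}=1$ and $m=p+2$. Set $\sigma_j=1$ if $\tau_j$ is a local maximum and $\sigma_j=-1$ otherwise.

For a continuous function $f$ with $p+1$ maximal strictly monotone pieces, let $0=t_0(f)<\dots<t_{p+1}(f)=1$ be the ends of these pieces. Its vector of *extreme values* is
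$$V(f)=\big(f(t_j(f))\big)_{j=0}^{p+1}\in\mathbb R^m .$$
Warping leaves $V(f)$ unchanged.

The law of $(\xi,\epsilon)$ does not depend on $\delta$. We use two assumptions on it, with a constant $A$.

**(A2)** $A^{-1}\le\xi\le A$ and $\|\epsilon\|_{C^s}\le A$.

**(A3)** $\epsilon=\sum_{k=1}^m\zeta_ke_k+\epsilon_0$, where the $e_k\in C^s[0,1]$ are deterministic and the $m\times m$ matrix $(e_k(\tau_j))$ is invertible. Moreover $|\zeta|\le A$, and given $\epsilon_0$ the vector $(\xi,\zeta)$ has a density bounded by $A$.

Assumption (A3) says that the perturbation moves all the extreme values. It allows infinite rank and is needed only for the lower bounds. Under (A1) and (A2), $X$ has exactly $p$ critical points when $\delta$ is small.

**Definition 1 (Regular Registration).** A *registration* is a random curve $Y=\widetilde X\circ\widehat T=X\circ R$, where $\widehat T$ is any random increasing homeomorphism of $[0,1]$ and $R=T^{-1}\circ\widehat T$ is the residual warp. It is *$B$-regular* if, almost surely,
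$$R\in C^1[0,1],\qquad R'\ge1/B,\qquad\|Y\|_{C^s}\le B .$$

No independence is assumed. If $T$ is $C^1$ with derivative between two positive constants, then a lower bound on $R'$ amounts to one on $\widehat T'$, which the analyst controls.

**Definition 2 (Residual Variance and Misalignment).** Let $\lambda_1(Y)\ge\lambda_2(Y)\ge\cdots$ be the eigenvalues of the covariance operator of $Y$. Set
$$\Lambda_K(Y)=\sum_{k>K}\lambda_k(Y),\qquad\varrho(Y)=\max_j\{\operatorname{var}t_j(Y)\}^{1/2}.$$

The correct registration $Y=X$ has $\Lambda_1(X)=O(\delta^2)$ and $\varrho(X)=O(\delta)$. Our first result shows what can happen in dimension three.

**Proposition 1 (Collapse to Rank Three).** *Assume (A1). Let $X_i=\xi_i\phi+\delta\epsilon_i$ for $i=1,\dots,n$, where $n$, $\xi_i>0$ and $\epsilon_i\in C^s[0,1]$ are fixed. Suppose that the numbers $\{\phi(0)\epsilon_i(1)-\phi(1)\epsilon_i(0)\}/\xi_i$ are distinct. Then for all small $\delta$ there are warps $R_i$ such that the curves $X_i\circ R_i$ span at most three dimensions, and $\|R_i-Id\|_{C^{s-2}}\to0$ as $\delta\to0$.*

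The distinctness condition holds almost surely for an independent sample under (A2) and (A3). All proofs are given in the Appendix.

## 3. Asymptotic Theory

### 3.1 Spectral Decay After Registration

For $1\le K<m$ and $\rho\in[0,1]$, define
$$d=\Big\lfloor\frac{K-1}2\Big\rfloor,\qquad q=m-K,\qquad h_K(\delta,\rho)=\delta\,\big(1+\rho\,\delta^{-1/s}\big)^{-d/q}.$$

**Theorem 1 (Residual Variance versus Misalignment).** *Assume (A1) and (A2), and let $1\le K<m$.*

*(a) For every $b>0$ there are $C,\delta_0>0$ with the following property. For all $0<\delta\le\delta_0$ and $\rho\in[0,1]$, some registration $Y=X\circ R$, which is a function of $\widetilde X$, satisfies*
$$\|Y-X\|_{C^s}\le b,\qquad\|R-Id\|_{C^{s-2}}\le b,\qquad\varrho(Y)\le\rho,\qquad\Lambda_K(Y)\le C\,h_K(\delta,\rho)^{2+1/s}.$$

*(b) Assume also (A3). For every $B$ there are $c,\delta_0>0$ such that, for $0<\delta\le\delta_0$, every $B$-regular registration satisfies*
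$$\Lambda_K(Y)\ge c\,h_K\big(\delta,\varrho(Y)\big)^{2+1/s}.$$

*(c) Fix such a $\delta$ and draw $n$ independent curves. Almost surely, for all large $n$, parts (a) and (b) also hold for registrations of the sample, with empirical eigenvalues and variances.*

Taking $\rho=1$ and $b=1/2$ answers the first half of our question.

**Corollary 1 (Least Residual Variance).** *Assume (A1)–(A3), and let $1\le K<m$ and $B\ge A\|\phi\|_{C^s}+2$. As $\delta\to0$,*
$$\inf_{Y\ B\text{-regular}}\Lambda_K(Y)\ \asymp\ \delta^{\left(2+\frac1s\right)\left(1+\frac{\lfloor (K-1)/2\rfloor}{s(m-K)}\right)} .$$

**Remark 1.**

*Pinching.* A discrepancy of height $h$ can be confined to a window of width $h^{1/s}$, where it costs $h^{2+1/s}$. This explains the outer exponent. The quantity $h_K$ is the discrepancy in the extreme values that remains to be pinched.

*Aligned peaks.* If $\rho=O(\delta^{1/s})$, the optimal order is $\delta^{2+1/s}$ for every $K<m$. Additional components improve the order only when the peaks are moved apart.

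*The range of $K$.* For $K\ge m$, exact registration is possible, in agreement with Wagner and Kneip (2019). In the notation of Section A.1, the function $\xi^*(\phi+\delta\sum_jz_j\chi_j)$ is a warp of $X$ and lies in a fixed $m$-dimensional space.

*Centring.* Composing all curves with one deterministic bi-Lipschitz warp changes $\Lambda_K$ and $\varrho$ by bounded factors. Such a recentring of the warps does not affect the orders above.

### 3.2 Over-Registration

The second half of the question concerns the registrations that attain the optimal order.

**Theorem 2 (Spurious Variation).** *Assume (A1)–(A3), and let $3\le K<m$. For all $B,B'>0$ there are $c,\delta_0>0$ such that the following holds for $0<\delta\le\delta_0$. Every $B$-regular registration with $\Lambda_K(Y)\le B'h_K(\delta,1)^{2+1/s}$ satisfies*
$$\varrho(Y)\ge c\qquad\text{and}\qquad\lambda_2(Y)\ge c .$$

In particular, this applies to every registration that comes within a fixed factor of the infimum in Corollary 1.

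**Remark 2.**

*Comparison with local variation.* As $\delta\to0$, we have $F_X\to F_\phi$ uniformly. Consequently, when $E(T)=Id$, the misalignment of the local variation method tends to zero (compare Theorem 6 of Chakraborty and Panaretos, 2021). Minimising $\Lambda_K$ lacks this stability. To reduce a residual that was already $O(\delta^2)$, it creates a second principal component of order one.

*Roughness constraints.* For $s\ge4$, Theorem 1(a) keeps $\|R''\|_\infty$ below any prescribed level. Adding a fixed bound of this kind to the minimisation therefore does not remove the effect.

*Scope.* The results concern fully observed curves and global near-minimisers. We make no claim about local optimisation, fixed finite-dimensional families of warps, or criteria with an additive penalty.

## Appendix A. Proofs of Formal Statements

Throughout, $\delta$ is small. The constants $c,C>0$ may change from line to line, but never depend on $\delta$, $\rho$ or the registration. We write
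$$w=\delta^{1/s},\qquad N=1+\rho/w,\qquad\text{so that}\qquad h_K(\delta,\rho)=\delta N^{-d/q}.$$

### A.1 The constructions

**Lemma 1.** *For every $b>0$ there is $\beta>0$ with the following properties. Any $f$ with $\|f-\phi\|_{C^s}\le\beta$ has exactly $p$ critical points, all non-degenerate, and $|t_j(f)-\tau_j|\le C\|f-\phi\|_{C^s}$. If $g$ and $y$ are two such functions and $V(g)=V(y)$, then $R=F_g^{-1}\circ F_y$ satisfies $y=g\circ R$ and $\|R-Id\|_{C^{s-2}}\le b$.*

*Proof.* The first claim holds because $|\phi''|$ is bounded below near the critical points and $|\phi'|$ is bounded below elsewhere.

If $V(g)=V(y)$, then on each monotone piece of $y$ we have $R=g^{-1}\circ y$, with the corresponding branch of $g^{-1}$. Hence $y=g\circ R$. Now let $g,y\to\phi$ in $C^s$. Away from the critical points, $R\to Id$ in $C^s$.

On a fixed neighbourhood of a critical point $\tau_j$, Taylor's formula gives $f=V_j(f)-\sigma_jx_f^2$, where, with $t_j=t_j(f)$,
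$$x_f(t)=(t-t_j)\Big\{-\sigma_j\int_0^1(1-r)f''\big(t_j+r(t-t_j)\big)\,dr\Big\}^{1/2}.$$
We have $x_\phi'>0$, and $x_f\to x_\phi$ in $C^{s-2}$ when $f\to\phi$ in $C^s$. Thus $R=x_g^{-1}\circ x_y\to Id$ in $C^{s-2}$ on a smaller fixed neighbourhood. ∎

We fix some notation for both constructions.

- $x_j$ is the coordinate $x_\phi$ near $\tau_j$, for $1\le j\le p$. It is $C^s$ by (A1).
- $\chi_1,\dots,\chi_{p+1}$ are smooth cut-offs with disjoint supports not containing $0$, and $\chi_j=1$ near $\tau_j$. For $j\le p$, the support of $\chi_j$ lies inside the domain of $x_j$.
- $\omega$ is a smooth function that equals $1$ on $[-1/4,1/4]$ and is supported in $(-1/2,1/2)$.

Normalise the curve by putting $\xi^*=X(0)/\phi(0)$ and $g=X/\xi^*$. Then $0<\xi^*\le2A$, $\|g-\phi\|_{C^s}\le C\delta$ and $g(0)=\phi(0)$. For a suitable constant $L$,
$$V_j(g)=V_j(\phi)+\delta z_j,\qquad|z_j|\le L/24\qquad(1\le j\le m-1).$$
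Both $\xi^*$ and $z$ are functions of $V(X)=V(\widetilde X)$.

**Proof of Proposition 1.** Let $\xi_i^*,g_i,z_{ij}$ be these quantities for $X_i$. We have
$$z_{i,p+1}=\{\phi(0)\epsilon_i(1)-\phi(1)\epsilon_i(0)\}/X_i(0),$$
so these numbers are separated by some $\gamma>0$ independent of $\delta$. Put $a=\delta^{1/(2s)}$, $u_i=az_{i,p+1}$ and $G_j(x)=\sum_iz_{ij}\,\omega\{(x-u_i)/(\gamma a)\}$. Define
$$f_i=\phi+\sum_{j=1}^p\chi_j\big\{\sigma_j(2u_ix_j-u_i^2)+\delta G_j(x_j)\big\}+(\delta/a)\,u_i\,\chi_{p+1}.$$
This is a combination of three fixed functions, with coefficients $1,u_i,u_i^2$. Also $\|f_i-\phi\|_{C^s}\le C(a+\delta^{1/2})\to0$.

Near $x_j=u_i$ we have $f_i=V_j(\phi)-\sigma_j(x_j-u_i)^2+\delta z_{ij}$. The values of $f_i$ and $g_i$ also agree at both endpoints, so $V(f_i)=V(g_i)$. Lemma 1 gives $\xi_i^*f_i=X_i\circ R_i$ with $R_i\to Id$ in $C^{s-2}$. ∎

**Proof of Theorem 1(a).** Take $\beta\le b/(4A)$ as in Lemma 1. We shall construct a deterministic affine space $\mathcal A$ of dimension at most $K-1$, a number $h\le\min\{\delta,Ch_K(\delta,\rho)\}$, and for each $z$ a function $f\in\mathcal A$ such that
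$$\|f-\phi\|_{C^s}\le\beta/2,\qquad f(0)=\phi(0),\qquad|t_j(f)-\tau_j|\le\rho,\qquad|V(f)-V(g)|\le Lh.\tag{2}$$

Let $a_0$ be a large constant, chosen before $\delta_0$, and set
$$a=a_0w,\qquad D=\big\lfloor\{\rho/(a_0a)\}^{1/q}\big\rfloor .$$
If $d=0$ or $D<2$, then $N^{d/q}$ is bounded, and we take $f=\phi$, $h=\delta$ and go to Step 4. Otherwise $D^q\ge cN$ and $aD^q\le\rho/a_0$, and we take $h=\delta D^{-d}$.

*Step 1: the affine space.* The extreme values with indices $1,\dots,K-1$ will be matched exactly, and those with indices $K,\dots,m-1$ approximately. Peaks will be moved by $d$ displacements $u_1,\dots,u_d$, assigned as follows.

- For $1\le j\le2d$, put $i(j)=\lceil j/2\rceil$.
- For $K\le j\le m-1$, put $k_j=(m-1-j)d$ and $i(j)=\lceil k_j/q\rceil$.

Thus $i(m-1)=0$ for the right endpoint, which cannot move. We have $1\le i(j)\le d$ on the set $\mathcal J=\{1,\dots,2d\}\cup\{K,\dots,m-2\}$.

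For $j\in\mathcal J$, define the ripple
$$G_j(x)=L\sum_{\nu\in\mathbb Z}\omega(x/a-\nu)\times\begin{cases}0,&j<2d\text{ odd},\\ x/a-\nu,&j\le2d\text{ even},\\ \operatorname{frac}\big(\nu D^{k_j-i(j)q}\big),&j\ge K,\end{cases}$$
where $\operatorname{frac}$ is the fractional part. For $j\ge K$, put
$$\ell_j(u)=L\Big\{\sum_{i(j)<i\le d}D^{k_j-iq}\,u_i/a-\frac12\Big\}.$$
Consider the functions
$$f=\phi+\sum_{j\in\mathcal J}\chi_j\big\{\sigma_j(2u_{i(j)}x_j-v_{i(j)})+\delta G_j(x_j)\big\}+\delta\sum_{j=K}^{m-1}\ell_j(u)\chi_j,$$
with the further term $\delta z_{K-1}\chi_{K-1}$ when $K$ is even. They are affine in $(u,v)\in\mathbb R^{2d}$ and in that further coefficient. Hence they lie in an affine space $\mathcal A$ of dimension at most $K-1$.

We use parameters of the form $u_i=a(\nu_i+\eta_i)$ and $v_i=u_i^2-\delta\alpha_i$, where
$$\nu_i\in\{0,\dots,D^q-1\},\qquad|\eta_i|\le1/8,\qquad|\alpha_i|\le L/24 .$$
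Then $|u_i|\le aD^q\le\rho/a_0$. For $i>i(j)$ we have $k_j-iq\le-\{i-i(j)\}q$, so $|\ell_j(u)|\le C$. Finally, $\delta\|G_j\|_{C^s}\le C\delta a^{-s}=Ca_0^{-s}$. Therefore $\|f-\phi\|_{C^s}\le C(a_0^{-1}+\delta)$, with $C$ independent of $a_0$. This gives the first condition in (2), and the second is clear.

*Step 2: the extreme values.* Let $j\in\mathcal J$ and $i=i(j)$. Where $\chi_j=1$, we have
$$f=V_j(\phi)-\sigma_j(x_j-u_i)^2+\delta\{\sigma_j\alpha_i+G_j(x_j)+\ell_j(u)\},$$
with the convention $\ell_j=0$ for $j\le2d$.

On $|x-u_i|\le a/8$, the function $G_j$ is affine with slope $0$ or $L/a$. Since $s\ge3$, we have $\delta/a^2\to0$. The critical point is therefore at $x_j=u_i$ or at $x_j=u_i+\sigma_j\delta L/(2a)$, respectively. In both cases $|x_j|\le\rho/a_0$ there, which gives the third condition in (2) for large $a_0$.

Let $M=\sum_{i=1}^d\nu_iD^{-iq}$. As the $\nu_i$ vary, $M$ runs through all base $D$ fractions with $dq$ digits. For $j\ge K$,
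$$\operatorname{frac}(D^{k_j}M)=\operatorname{frac}\big(\nu_{i(j)}D^{k_j-i(j)q}\big)+\sum_{i>i(j)}\nu_iD^{k_j-iq},$$
where the first term is absent if $i(j)=0$. Indeed, the terms of $D^{k_j}M$ with $i<i(j)$ are integers. The first term on the right is at most $1-D^{k_j-i(j)q}$, and the sum is less than $D^{k_j-i(j)q}$.

It follows that
$$\frac{V_j(f)-V_j(\phi)}\delta=\begin{cases}\sigma_j\alpha_i,&j=2i-1\le2d,\\ \sigma_j\alpha_i+L\eta_i+\sigma_j\delta L^2/(4a^2),&j=2i\le2d,\\ z_j,&j=K-1,\ K\text{ even},\\ L\{\operatorname{frac}(D^{k_j}M)-\frac12\}+o_j,&j\ge K.\end{cases}$$
Here $o_j=\sigma_j\alpha_{i(j)}+L\sum_{i>i(j)}D^{k_j-iq}\eta_i$, with $\alpha_0=0$. The offsets $o_j$ do not depend on $M$, and $|o_j|\le L/24+L/8=L/6$.

*Step 3: choosing the parameters.* Choose $\alpha_i$ and then $\eta_i$ so that the first two lines equal $z_j$. This gives $|\alpha_i|\le L/24$ and $|\eta_i|\le1/12+o(1)\le1/8$, as required, and it fixes the offsets.

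For $j\ge K$, the number $\frac12+(z_j-o_j)/L$ lies in $(0,1)$. Put its first $d$ digits in base $D$ into positions $k_j+1,\dots,k_j+d$ of $M$. These $q$ blocks of positions partition $\{1,\dots,dq\}$. We obtain $|V_j(f)-V_j(g)|\le L\delta D^{-d}$, which completes (2).

*Step 4: pinching.* Set
$$y=f+\sum_{j=1}^{m-1}\{V_j(g)-V_j(f)\}\;\omega\Big(\frac{\cdot-t_j(f)}{a_0h^{1/s}}\Big).$$
For large $a_0$ we have $\|y-f\|_{C^s}\le Ca_0^{-s}\le\beta/2$. With $a_0$ now fixed, $\|y-f\|^2\le Ch^{2+1/s}$.

The added bumps have disjoint supports, vanish at $0$, and are constant near their centres. Hence $t_j(y)=t_j(f)$ and $V(y)=V(g)$. By Lemma 1, $Y=\xi^*y$ equals $X\circ R$ with $\|R-Id\|_{C^{s-2}}\le b$. It is a function of $\widetilde X$, and it satisfies $\|Y-X\|_{C^s}\le4A\beta\le b$ and $\varrho(Y)\le\rho$.

The random function $\xi^*f$ lies in the linear span of $\mathcal A$, which has dimension at most $K$. By the optimality of principal components,
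$$\Lambda_K(Y)\le E\|Y-\xi^*f\|^2\le Ch^{2+1/s}.\qquad∎$$

### A.2 The lower bound

We first show that the extreme values of $X$ are spread out.

**Lemma 2.** *Under (A1)–(A3), every cube $Q\subset\mathbb R^m$ of side $h\le\delta$ satisfies*
$$P\{V(X)\in Q\}\le C\delta\,(h/\delta)^m.\tag{3}$$

*Proof.* Since $X(0)=\xi\phi(0)+O(\delta)$, the event confines $\xi$ to an interval of length $C\delta$. Fix $\xi$ and $\epsilon_0$. On the cube $|\zeta|\le A$, Lemma 1 and the implicit function theorem give
$$\partial V_j(X)/\partial\zeta_k=\delta e_k(t_j(X))=\delta\{e_k(\tau_j)+O(\delta)\}.$$
By invertibility of $(e_k(\tau_j))$, two values $\zeta,\zeta'$ give vectors $V(X)$ at least $c\delta|\zeta-\zeta'|$ apart. So the event confines $\zeta$ to a set of diameter $Ch/\delta$. Now integrate the bounded conditional density. ∎

Next we show that a smooth $K$-dimensional family reaches few of these values. We use two published results.

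**(F1)** A bounded polyhedron of dimension at most $n$, defined by $k$ linear inequalities, has at most $C_nk^{\lfloor n/2\rfloor}$ vertices (McMullen, 1970, in dual form).

**(F2)** Let $\Sigma\subset[-k,k]^n$ have dimension at most $K$ and be defined by at most $k$ polynomial equations and inequalities of degree at most $k$. For $0<\eta\le1$, it can be covered by $C_{n,k}\,\eta^{-K}$ cubes of side $\eta$. The constant does not depend on the coefficients of the polynomials (Yomdin and Comte, 2004, Chapter 5).

**Lemma 3 (Covering the Extreme Values).** *Let $f_v=f_0+\sum_{k=1}^Kv_k\psi_k$, where $f_0$ and the $\psi_k$ have $C^s$ norms at most $H$, and $\max_k|\psi_k(0)|\ge1/H$. Let $I_1,\dots,I_p\subset[0,1]$ be closed intervals. Suppose that for all $|v|\le2$ and $1\le j\le p$:*

- *$\sigma_jf_v''\le-1/H$ on $I_j$;*
- *$f_v$ has a critical point $t_j(v)\in I_j$ at distance at least $1/H$ from the ends of $I_j$.*

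*Write $V(v)=\big(f_v(0),f_v(t_1(v)),\dots,f_v(t_p(v)),f_v(1)\big)$ and*
$$S=\big\{|v|\le1:\ |V(v)-V(0)|\le H\delta,\ \ |t_j(v)-t_j(0)|\le H(\rho+w)\text{ for }1\le j\le p\big\}.$$
*For small $\delta$ and $0<h\le\delta$, the set $V(S)$ can be covered by $CN^d(\delta/h)^K$ cubes of side $h$. The constant $C$ and the threshold for $\delta$ depend only on $H,K,m,s$.*

*Proof. Step 1: there are few configurations of peaks.* We split $S$ into at most $CN^d$ parts, on each of which every $t_j(v)$ varies by at most $Cw$.

Let $J_j=\{t\in I_j:|t-t_j(0)|\le H(\rho+w)\}$. Choose a grid $\Gamma_j\subset J_j$ that contains both ends, has mesh at most $w$, and has at most $CN$ points. Put $g_{j,v}=\sigma_j\{f_v-V_j(0)\}$ and $C_1=H+H^3$. Consider the polytope
$$\Pi=\big\{|u|\le2:\ f_u(0)=f_0(0),\ \ g_{j,u}(t)\le C_1\delta\text{ for }1\le j\le p,\ t\in\Gamma_j\big\}.$$
It lies in a hyperplane of $\mathbb R^K$, so by (F1) it has at most $CN^d$ vertices. Second derivatives are bounded and $\delta\le w^2$, so interpolation between grid points gives
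$$g_{j,u}\le Cw^2\quad\text{on }J_j,\qquad u\in\Pi.\tag{4}$$

Take $v\in S$. Changing one coordinate by at most $H^2\delta$ gives a point $u$ with $f_u(0)=f_0(0)$ and $\|f_u-f_v\|_\infty\le H^3\delta$. Since $g_{j,v}\le H\delta$ on $I_j$, we have $u\in\Pi$. Moreover $g_{j,u}(t_j(v))\ge-C_1\delta$ for each $j$.

Assign to $v$ a vertex $v^*$ of $\Pi$ that maximises the affine function $u\mapsto\sum_jg_{j,u}(t_j(v))$. The maximum is at least $-pC_1\delta$. By (4), each of its terms then satisfies
$$g_{j,v^*}(t_j(v))\ge-Cw^2 .$$
Suppose $v$ and $v'$ are assigned the same vertex. Evaluate $g_{j,v^*}$ at the midpoint of $t_j(v)$ and $t_j(v')$. Strong concavity and (4) give
$$Cw^2\ge-Cw^2+|t_j(v)-t_j(v')|^2/(8H).$$
Grouping the points of $S$ by their vertex yields the required parts.

*Step 2: each part behaves like an algebraic family.* Fix a part, and let $t_j^\circ$ be the peak positions of one of its members. Then $|t_j(v)-t_j^\circ|\le C_2w$ on the part, for a constant $C_2\ge1$.

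Let $\pi_{j,v}$ be the Taylor polynomial of $f_v$ at $t_j^\circ$ of degree $s-1$. It is affine in $v$. Put $\Delta_{j,v}=f_v-\pi_{j,v}$ and $U_j=\{|t-t_j^\circ|\le2C_2w\}\subset I_j$. On $U_j$, for $|v|,|v'|\le1$,
$$|\Delta_{j,v}^{(l)}|\le Cw^{s-l}\quad(l=0,1,2),\qquad|\Delta_{j,v}-\Delta_{j,v'}|\le C\delta|v-v'|.\tag{5}$$
Since $s\ge3$, it follows that $\sigma_j\pi_{j,v}''\le-1/(2H)$ on $U_j$.

For $v$ in the part, $\pi_{j,v}$ therefore has a unique critical point $\bar t_j(v)\in U_j$, within $Cw^{s-1}$ of $t_j(v)$. The critical value $\bar V_j(v)$ is within $C\delta$ of $V_j(v)$. At the two endpoints, set $\bar V_j=V_j$. The points
$$\Big(v,\ \frac{\bar t(v)-t^\circ}{w},\ \frac{\bar V(v)-V(0)}\delta\Big)\tag{6}$$
lie in the set $\Sigma$ of triples $(v,x,y)$ with $|v|\le1$, $|x|\le2C_2$, $|y|\le C$ and
$$\pi_{j,v}'(t_j^\circ+wx_j)=0,\qquad\pi_{j,v}(t_j^\circ+wx_j)=V_j(0)+\delta y_j\qquad(1\le j\le p),$$
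$$f_v(0)=V_0(0)+\delta y_0,\qquad f_v(1)=V_{p+1}(0)+\delta y_{p+1}.$$
The set $\Sigma$ is semialgebraic of bounded complexity. It projects injectively to the coordinate $v$, so its dimension is at most $K$. By (F2), it is covered by $C\eta^{-K}$ cubes of side $\eta=h/\delta$.

It remains to show that $|V(v)-V(v')|\le Ch$ whenever the points (6) for $v$ and $v'$ lie in one cube. In that case
$$|v-v'|\le\eta,\qquad|\bar t(v)-\bar t(v')|\le w\eta,\qquad|\bar V(v)-\bar V(v')|\le h,$$
which settles the endpoints. For $1\le j\le p$, put $x=t_j(v)-\bar t_j(v)$, so that $x^2\le Cw^{2s-2}\le C\delta$. For $u\in\{v,v'\}$, the point $\bar t_j(u)+x$ lies in $U_j$, and
$$f_u(\bar t_j(u)+x)=\bar V_j(u)+x^2\int_0^1(1-r)\,\pi_{j,u}''(\bar t_j(u)+rx)\,dr+\Delta_{j,u}(\bar t_j(u)+x).$$
Between $u=v$ and $u=v'$, the three terms change by at most $h$, $Cx^2\eta$ and, by (5), $C\delta\eta+Cw^{s-1}w\eta$. Each change is at most $Ch$.

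For $u=v$, the left side is $V_j(v)$. For $u=v'$, its product with $\sigma_j$ is at most $\sigma_jV_j(v')$. Hence $\sigma_j\{V_j(v)-V_j(v')\}\le Ch$, and exchanging $v$ and $v'$ completes the proof. ∎

**Proof of Theorem 1(b).** Put $\rho=\varrho(Y)$ and $h=c_0\delta N^{-d/q}$, with $0<c_0\le1$. Suppose that $\Lambda_K(Y)\le h^{2+1/s}$. We derive a contradiction for small $c_0$. No other constant below depends on $c_0$.

*Step 1: uniform approximation.* Write the Karhunen–Loève expansion as
$$Y=\mu+\sum_{k=1}^K\theta_k\psi_k+W,\qquad E\|W\|^2=\Lambda_K(Y),$$
with standardised scores $\theta_k$. If $\lambda_k(Y)=0$, take $\theta_k=0$ and $\psi_k=0$. Since $\mu=EY$ and $\psi_k=E(\theta_kY)$, these functions have $C^s$ norms at most $B$.

By Markov's inequality, there is an event $\Omega$ of probability at least $1/2$ on which
$$|\theta|\le C,\qquad\|W\|^2\le Ch^{2+1/s},\qquad|t_j(Y)-Et_j(Y)|\le C\rho\ \text{ for all }j.$$
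On $\Omega$ we also have $\|W\|_{C^s}\le C$. Comparing $W$ with its Taylor polynomial on an interval of length $l\le1$, and using the equivalence of norms on polynomials, gives
$$\|W\|_\infty\le C\big(l^{-1/2}\|W\|+l^s\|W\|_{C^s}\big).$$
The choice $l=h^{1/s}$ shows that $\|W\|_\infty\le Ch$ on $\Omega$.

*Step 2: non-degeneracy.* We have $V(Y)=V(X)=\xi V(\phi)+O(\delta)$. Suppose that on $\Omega$ the value $Y(0)$ stays in an interval of length $l\ge\delta$. Then $V(X)$ stays in $Cl/\delta$ cubes of side $\delta$, and (3) gives $1/2\le Cl$. On the other hand, $|Y(0)-\mu(0)|\le C\max_k|\psi_k(0)|+Ch$ on $\Omega$. Hence $\max_k|\psi_k(0)|\ge c$.

At a critical point, $Y''(t_j(Y))=X''(t_j(X))\,R'(t_j(Y))^2$. Also $\|Y\|_{C^3}\le B$, and consecutive extreme values differ by at least a constant. So there are constants $\kappa,l_0>0$ such that consecutive $t_j(Y)$ are at least $2l_0$ apart and
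$$\sigma_jY''(t)\le-2\kappa\qquad\text{for }|t-t_j(Y)|\le2l_0,\quad1\le j\le p.\tag{7}$$

*Step 3: counting.* Let $\gamma\le l_0$ be a small constant. Split $\Omega$ into at most $C/\delta$ classes, in each of which $\xi$ varies by at most $\delta$, while $\theta$ and the $t_j(Y)$ vary by at most $\gamma$.

Fix a class and one realisation $f_0$ of $Y$ in it, with scores $\theta^0$. Put
$$f_v=f_0+\gamma\sum_{k=1}^Kv_k\psi_k,\qquad I_j=[t_j(f_0)-l_0,\ t_j(f_0)+l_0].$$
For small enough $\gamma$, Step 2 shows that this family satisfies the hypotheses of Lemma 3, with a constant $H$.

Let $Y$ be any realisation in the class, and put $v=(\theta-\theta^0)/\gamma$. Then $|v|\le1$ and $\|Y-f_v\|_\infty\le Ch$. Both $\sigma_jY$ and $\sigma_jf_v$ are strongly concave on $I_j$ and have a critical point there. Therefore
$$|V(Y)-V(v)|\le Ch,\qquad|t_j(Y)-t_j(v)|\le Ch^{1/2}\le Cw .$$
We also have $|V(Y)-V(f_0)|\le C\delta$ and $|t_j(Y)-t_j(f_0)|\le C\rho$. After enlarging $H$, it follows that $v\in S$.

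Apply Lemma 3 to each class. On $\Omega$, the vector $V(X)=V(Y)$ lies in a deterministic union of at most $C\delta^{-1}N^d(\delta/h)^K$ cubes of side $h$. By (3),
$$\tfrac12\le CN^d(h/\delta)^{m-K}=Cc_0^{\,q}.$$
This is false for small $c_0$. ∎

**Proof of Theorem 1(c).** The bounds in the proof of (a) hold curve by curve, so they hold under the empirical law.

The proof of (b) uses (A3) only through (3), and only for cubes with sides between $c_0h_K(\delta,1)$ and $\delta$. By the Glivenko–Cantelli theorem for boxes, almost surely for all large $n$, the empirical law satisfies (3) for all such cubes with the constant doubled. It suffices to choose $c_0$ and $\delta_0$ for the doubled constant. ∎

### A.3 Over-registration

**Proof of Theorem 2.** Theorem 1(b) and the hypothesis give $h_K(\delta,\varrho(Y))\le Ch_K(\delta,1)$. Since $d\ge1$, this implies $1+\varrho(Y)/w\ge c/w$. Hence $\varrho(Y)\ge c-w$, which proves the first claim.

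Suppose that the second claim fails. Then there are $\delta_n\to0$ and $B$-regular registrations $Y_n$ with $\varrho(Y_n)\ge c$ and $\lambda_2(Y_n)\to0$. From $R'\ge1/B$ and (A1),
$$|Y_n'(x)|\ge c\min_{1\le j\le p}|x-t_j(Y_n)|\qquad\text{for all }x\in[0,1].\tag{8}$$

The triples $(\xi,Y_n,(t_j(Y_n))_j)$ take values in a fixed compact subset of $\mathbb R\times C^2[0,1]\times\mathbb R^m$. Along a subsequence they converge in law to a triple $(\xi,Y,(t_j)_j)$. By (7), (8) and the separation of the peaks, almost surely $Y$ has exactly the $p$ critical points $t_1<\dots<t_p$, all non-degenerate. Moreover,
$$Y(t_j)=\xi\phi(\tau_j)\quad(0\le j\le p+1),\qquad\max_j\operatorname{var}t_j>0,\qquad\lambda_2(Y)=0 .$$

The last condition places $Y$ on a line. Since $Y(0)=\xi\phi(0)$ is not constant, $Y=y_0+\xi y_1$ for deterministic $y_0,y_1\in C^2[0,1]$. As $\xi$ has a density, the set of its values for which the above description of the critical points and values holds is uncountable. It therefore contains a non-isolated point $\xi_0$.

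By the implicit function theorem, the critical points $t_j(\xi)$ are $C^1$ near $\xi_0$. As a function of $\xi$, the $j$th critical value has first derivative $y_1(t_j(\xi))$ and second derivative
$$-\frac{y_1'(t_j(\xi))^2}{(y_0''+\xi y_1'')(t_j(\xi))}.$$
This critical value agrees with the linear function $\xi\phi(\tau_j)$ along a sequence of distinct points tending to $\xi_0$. Its second derivative therefore vanishes at $\xi_0$.

Thus $y_1'(t_j(\xi_0))=0$, and consequently $y_0'(t_j(\xi_0))=0$, for $1\le j\le p$. These $p$ points are critical for every value of $\xi$, so the $t_j$ are deterministic. This contradicts $\max_j\operatorname{var}t_j>0$. ∎
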